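\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{A two-instance proof of the lower bound for\\
mean-squared error estimation with bandit feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the task of finding the pair of entries of a Gaussian $K$-vector
that predicts the whole vector with the least mean squared error (MSE), when
one pair is observed at a time. The minimax lower bound of Ghosh, Prashanth,
Sen and Gopalan says that, for $K>7$, a $\delta$-PAC algorithm needs
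$K^2\log(1/(2.4\delta))/\Delta$ samples in expectation on some instance,
where $\Delta$ is the smallest gap of that instance. We prove this in a few
lines by comparing two diagonal covariance matrices. The proof keeps the
constant, and it covers every $K\ge2$, every subset size and even full
observations. A second argument strengthens the bound to order
$K^3\log(1/(2.4\delta))/\Delta^2$, with unit variances and any prescribed
gap up to a constant multiple of $K$. The two diagonal matrices also show
that the upper bound stated in the same work cannot hold, and we prove a
corrected version.
\end{abstract}

\section{Introduction}
An operator who can afford only $m$ sensors for $K$ locations would like to
place them where their readings say the most about the other locations. If
the readings are jointly Gaussian with covariance matrix $\Sigma$, then the
best predictor based on an $m$-subset $A$, with complement $A'$, has mean
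squared error (MSE)
\begin{align*}
\psi(A)=\Tr\left(\Sigma_{A'A'}-\Sigma_{A'A}\Sigma_{AA}^{-1}\Sigma_{AA'}\right).
\end{align*}
Ghosh, Prashanth, Sen and Gopalan \cite{ghosh} ask how many samples it takes
to find the minimizer of $\psi$ when $\Sigma$ is unknown. Our subject is
their minimax lower bound \cite[Theorem 2]{ghosh}. The argument given there
uses a dense matrix with a parameter $\rho$ and $2K-4$ relabellings of it.
It then bounds bivariate KL-divergences case by case, bounds a max-min
problem over sampling proportions, and tracks the roots of a quadratic in
$K$ whose coefficients have degree up to nine in $\rho$.

We show that all of these steps can be dropped. For independent arms,
$\psi(A)$ is the total variance outside $A$, so the best subset consists of
the arms with the largest variances. Exchanging two variances that differ by
$\Delta$ changes the answer, at a KL cost of at most $\Delta^2$ per round.
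The usual change of measure inequality, which \cite{ghosh} also starts from,
then gives the theorem on choosing $\Delta=1/K^2$.

This proof draws the factor $K^2$ from the choice of the gap, as the
statement permits. It is natural to ask whether the bound persists for large
gaps, and when the variances are known to be one. We show that it does,
with room to spare, by a separate argument based on a one-factor model.

Finally, we turn to the upper bound \cite[Theorem 1]{ghosh}, which grows
like $1/\Delta$ up to logarithmic factors. Our diagonal instances are a
counterexample to it. We prove that successive elimination achieves
$K^2/\Delta^2$ instead.

\textit{Related work.}
The closest work is \cite{ghosh}, and we know of no other proof of its lower
bound. The dense matrices used there come from \cite{boda}, where the case
$m=1$ is studied with a fixed budget. The lower bound in \cite{boda} also
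involves first powers of the gaps, and its authors suggest that squares are
the correct dependence. In \cite{liu}, the aim is to find the most mutually
correlated arms. The one-factor model, the alternative that raises a single
loading, and the reduction of its KL-divergence to a bivariate one all appear
in the non-adaptive lower bound of that paper. What our second argument adds
is an exchange inequality for the MSE. Ranking normal populations by
variance is a classical problem \cite{bechhofer}. The change of measure
inequality goes back to \cite{wald}, and we use it in the form given in
\cite{kaufmann}. Perturbing one arm at a time and summing over the arms
follows \cite{mannor,kaufmann}, while successive elimination is from
\cite{evendar}.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:lb} states the
lower bounds, and Section~\ref{sec:ub} treats the upper bound.
Section~\ref{sec:proofs} contains all the proofs, and
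Section~\ref{sec:concl} concludes. The proof of the main result is entirely
within Section~\ref{sec:pf-main}.

\section{Preliminaries}
\label{sec:prelim}
Let $X=(X_1,\ldots,X_K)\sim\N(0,\Sigma)$, and call its coordinates arms. Fix
$1\le m<K$, and let $\A$ be the family of $m$-subsets of
$[K]=\{1,\ldots,K\}$. The MSE of $A\in\A$ can be written as
\begin{align}
\psi(A)=\sum_{j\notin A}\Var(X_j\mid X_A).\label{eq:mse}
\end{align}
An \emph{instance} is a positive definite $\Sigma$ with all $\Sigma_{ii}\le1$
for which $\psi$ has a unique minimizer $A^*$. The bound on the variances is
the normalization used in \cite{ghosh}, and it prevents us from inflating
the gap by rescaling. The smallest gap of an instance is
\[
\Delta\triangleq\min_{A\in\A,\ A\neq A^*}\psi(A)-\psi(A^*).
\]
Notice that $0<\psi(A)\le K$, and hence $\Delta\le K$.

In round $t$, a possibly randomized algorithm uses its past observations to
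pick a set $B_t$ of at most $q$ arms, and observes these coordinates of a
fresh copy of $X$. After $\tau$ rounds, where $\tau$ is a stopping time, it
outputs a member of $\A$. The algorithm is \emph{$\delta$-PAC} if, on every
instance, it stops and outputs $A^*$ with probability at least $1-\delta$.
The lower bound in \cite{ghosh} concerns $m=q=2$, while the upper bound there
concerns $q=K$.

We write $L_\delta\triangleq\log\frac1{2.4\delta}$. In the lower bounds we
assume $0<\delta<1/2.4$, since they are trivial for larger $\delta$.

\section{Best subset identification: Lower bound}
\label{sec:lb}
The main result is given below. Its special case $K>7$, $m=q=2$ is
\cite[Theorem 2]{ghosh}.

\begin{theorem}[\textbf{\textit{Lower bound}}]
\label{thm:main}
For all $1\le m<K$ and $q\le K$, there is an instance $\Sigma$ on which every
$\delta$-PAC algorithm satisfies
\begin{align}
\E_\Sigma[\tau]\ge\frac{K^2\log\left(\frac1{2.4\delta}\right)}{\Delta},
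\label{eq:main}
\end{align}
where $\Delta$ is the smallest gap of $\Sigma$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-main}.
\end{proof}

The next result is not needed for Theorem~\ref{thm:main}. It shows that
\eqref{eq:main} depends neither on small gaps nor on unequal variances.

\begin{theorem}[\textbf{\textit{Lower bound: Unit variances, prescribed gap}}]
\label{thm:factor}
Let $K>7$, $m=2$ and $0<g\le K/700$. There is an instance $\Sigma$ with unit
variances and $\Delta=g$ on which
\begin{align}
\E_\Sigma[\tau]\ge\frac{K^3\log\left(\frac1{2.4\delta}\right)}{700\,q\,\Delta^2}
\label{eq:factor}
\end{align}
for every algorithm that is $\delta$-PAC on the instances with unit
variances.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-factor}.
\end{proof}

For $q=2$, \eqref{eq:factor} implies \eqref{eq:main} at every gap
$\Delta\le K/1400$. Up to the constant, this is the full range of possible
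gaps.

\begin{remark}[Comparison to the earlier construction]
The argument in \cite{ghosh} uses $\Sigma_{ii}=1$ and
$\Sigma_{ij}=\rho^{\min(i,j)}$ for $i\ne j$, and its last step picks
$\rho\in(-1,-0.6]$ as a function of $K$. For such $\rho$ and $K>7$, this is
not a covariance matrix. Indeed, with $e_i$ the standard basis vectors,
$v=e_3+\cdots+e_8-6\rho e_1$ satisfies
\[
v^\top\Sigma v=6(1-\rho^2)+2\sum_{i=3}^7(8-i)(\rho^i-\rho^2)
\le6(1-\rho^2)-10(\rho^2+|\rho|^3)\le3.84-5.76<0.
\]
Thus the change of instance repairs the proof as well as shortening it.
\end{remark}

\section{Best subset identification: Upper bound}
\label{sec:ub}
In this section $q=K$. For fixed $K$, $m$ and $\delta$,
\cite[Theorem 1]{ghosh} asserts that a certain $\delta$-PAC algorithm stops
within $O(\Delta^{-1}\log\log\Delta^{-1})$ rounds with probability at least
$1-\delta$. Its hypotheses are bounds on the variances and on the eigenvalues
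of principal submatrices of $\Sigma$. Letting $g\to0$ below shows that no
algorithm has this property.

\begin{proposition}[\textbf{\textit{Squared gaps are necessary}}]
\label{prop:no}
For $0<g\le1/2$, there is an instance $\Sigma$ with $\Delta=g$ and all
eigenvalues in $[1/2,1]$ such that the following holds. If a $0.1$-PAC
algorithm satisfies $\PP_\Sigma(\tau\le n)\ge0.9$ for an integer $n$, then
$n\ge1/\Delta^2$.
\end{proposition}
\begin{proof}
See Section~\ref{sec:pf-no}.
\end{proof}

For a corrected bound, we keep the regression estimator of \cite{ghosh}.
Given $n>m$ samples, let $Y_j\in\mathbb{R}^n$ list the observations of arm
$j$, let $P_A$ be the orthogonal projection onto the span of
$\{Y_i:i\in A\}$, and set
\[
\widetilde\psi_n(A)\triangleq\frac1{n-m}\sum_{j\notin A}\|Y_j-P_AY_j\|^2.
\]
We run successive elimination in phases, as follows.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
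\textbf{Successive elimination in phases}\\[0.5ex]
\textbf{Initialization}: every $A\in\A$ is active.\\
\textbf{For $r=1,2,\ldots$, repeat}
\begin{enumerate}
\item Bring the total number of samples to
$n_r=m+\left\lceil8\cdot4^r\log\left(4\binom Km r^2/\delta\right)\right\rceil$.
\item Discard each active $A$ whose estimate $\widetilde\psi_{n_r}(A)$
exceeds the least active estimate by more than $2\alpha_r$, where
$\alpha_r=K2^{-r}$.
\item If a single active subset remains, stop and output it.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[\textbf{\textit{Sample complexity bound}}]
\label{thm:ub}
Let $\delta\in(0,1)$. On every instance, with probability at least
$1-\delta$, the algorithm above outputs $A^*$ and
\[
\tau\le m+1+\frac{512K^2}{\Delta^2}
\log\left(\frac{4\binom Km\log_2^2(8K/\Delta)}{\delta}\right).
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-ub}.
\end{proof}

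\begin{remark}[Comparison to the lower bound]
For $m=2$ and $q=K$, the factor $K^2/\Delta^2$ in this high probability bound
is the same as in the lower bound \eqref{eq:factor} on the expectation.
\end{remark}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:pf-main}
For instances $\Sigma,\Sigma'$ and $B\subseteq[K]$, let
\begin{align}
\kappa_B\triangleq
\mathrm{KL}\left(\N(0,\Sigma_{BB})\,\|\,\N(0,\Sigma'_{BB})\right)
=\frac12\left[\Tr\left((\Sigma'_{BB})^{-1}\Sigma_{BB}\right)-|B|
+\log\frac{\det\Sigma'_{BB}}{\det\Sigma_{BB}}\right].
\label{eq:kl}
\end{align}
Let $d(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. Our only tool is the
standard change of measure inequality \cite[Lemma 1]{kaufmann}. We include
its proof, as our observations are vectors.

\begin{lemma}[\textbf{\textit{Change of measure}}]
\label{lem:com}
Suppose $\E_\Sigma[\tau]<\infty$. For every event $E$ determined by the
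history up to time $\tau$,
\begin{align}
\E_\Sigma\left[\sum_{t=1}^\tau\kappa_{B_t}\right]
\ge d\left(\PP_\Sigma(E),\PP_{\Sigma'}(E)\right).\label{eq:com}
\end{align}
In particular, if $\Sigma$ and $\Sigma'$ have different optimal subsets and
the algorithm is $\delta$-PAC on both, then the left side is at least
$L_\delta$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the log-likelihood ratio of $\Sigma$ to $\Sigma'$ at time
$\tau$. Given the past, its $t$-th increment has mean $\kappa_{B_t}$ and a
uniformly bounded absolute mean. Since $\{\tau\ge t\}$ is determined by the
past, $\E_\Sigma[\Lambda]$ equals the left side of \eqref{eq:com}. For
$F\in\{E,E^c\}$ we have
$\PP_{\Sigma'}(F)\ge\PP_{\Sigma'}(F,\tau<\infty)
=\E_\Sigma[\mathbf 1_Fe^{-\Lambda}]$. Jensen's inequality, conditionally on
$F$, gives
$\E_\Sigma[\mathbf 1_F\Lambda]\ge
\PP_\Sigma(F)\log(\PP_\Sigma(F)/\PP_{\Sigma'}(F))$, and adding the two cases
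proves \eqref{eq:com}.

For the last claim, let $E$ be the event that the algorithm stops and outputs
the optimal subset of $\Sigma$. Then $\PP_\Sigma(E)\ge1-\delta$ and
$\PP_{\Sigma'}(E)\le\delta$, so the right side is at least
$d(1-\delta,\delta)$. The numerical inequality
$d(1-\delta,\delta)\ge\log\frac1{2.4\delta}$ \cite[Remark 2]{kaufmann}
finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $0<g\le1/2$, let
\begin{align}
\Sigma=\mathrm{diag}(\underbrace{1,\ldots,1}_{m},
\underbrace{1-g,\ldots,1-g}_{K-m}),\label{eq:diag}
\end{align}
and obtain $\Sigma'$ by exchanging arms $m$ and $m+1$. The arms are
independent, so $\psi(A)$ is the sum of the variances outside $A$. Hence
$\Sigma$ has optimal subset $[m]$ and gap $\Delta=g$, while $\Sigma'$ has
optimal subset $[m-1]\cup\{m+1\}$. Discarding coordinates cannot increase
KL-divergence, so for every $B$,
\begin{align}
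\kappa_B\le\kappa_{[K]}=\frac12\left(\frac1{1-g}+(1-g)-2\right)
=\frac{g^2}{2(1-g)}\le g^2.\label{eq:diagkl}
\end{align}
We may assume $\E_\Sigma[\tau]<\infty$, and then Lemma~\ref{lem:com} gives
$\E_\Sigma[\tau]\ge L_\delta/g^2$. For $g=1/K^2$, the right side equals
$K^2L_\delta/\Delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:factor}}
\label{sec:pf-factor}
Let $Z,\xi_1,\ldots,\xi_K$ be independent standard Gaussians. For
$s\in[\frac3{10},\frac13]^K$, consider the one-factor model
(cf.\ \cite[Section 3.2]{liu})
\[
X_i=\sqrt{s_i}\,Z+\sqrt{1-s_i}\,\xi_i,\qquad i\in[K].
\]
Its covariance matrix is positive definite with unit diagonal. An arm with a
larger $s_i$ measures $Z$ better, and so improves the prediction of all the
unobserved arms at once. The next lemma quantifies this.

\begin{lemma}[\textbf{\textit{Exchange inequality}}]
\label{lem:exchange}
If $K>7$, the arms $i,j,k$ are distinct and $s_i\ge s_j$, then
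\[
\psi(\{j,k\})-\psi(\{i,k\})\ge\frac K{20}(s_i-s_j).
\]
\end{lemma}
\begin{proof}
Let $R_{ik}=1-\Var(Z\mid X_i,X_k)$. Adding precisions, we obtain
\[
1-R_{ik}=\left(1+\frac{s_i}{1-s_i}+\frac{s_k}{1-s_k}\right)^{-1}
=\frac{(1-s_i)(1-s_k)}{1-s_is_k}.
\]
The first expression shows that $R\le1/2$ for every pair. The second gives
\[
R_{ik}-R_{jk}=\frac{(1-s_k)^2(s_i-s_j)}{(1-s_is_k)(1-s_js_k)}
\ge\frac{4/9}{0.91^2}(s_i-s_j)\ge\frac{s_i-s_j}2.
\]
For $l\notin\{i,k\}$ we have $\Var(X_l\mid X_i,X_k)=1-s_lR_{ik}$. Thus, with
$T=\sum_{l\ne i,k}s_l\ge\frac3{10}(K-2)$,
\[
\psi(\{i,k\})=K-2-TR_{ik},\qquad
\psi(\{j,k\})=K-2-(T+s_i-s_j)R_{jk}.
\]
Subtracting the first from the second leaves
\[
T(R_{ik}-R_{jk})-(s_i-s_j)R_{jk}\ge\frac{T-1}2(s_i-s_j)
\ge\frac{3K-16}{20}(s_i-s_j),
\]
and $3K-16\ge K$ for $K\ge8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:factor}]
\textit{The instance.} For $\epsilon\in[0,\frac1{30}]$, take
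\[
s_1=\tfrac13,\qquad s_2=\tfrac3{10}+\epsilon,\qquad
s_3=\cdots=s_K=\tfrac3{10},
\]
and let $h(\epsilon)=\min_{A\ne\{1,2\}}\psi(A)-\psi(\{1,2\})$. Any other pair
becomes $\{1,2\}$ after one or two exchanges of an arm $k\ge3$ for arm $1$
or $2$, so Lemma~\ref{lem:exchange} gives $h(\epsilon)\ge K\epsilon/20$. The
function $h$ is continuous, $h(0)=0$ by the symmetry of arms $2$ and $3$, and
$h(\frac1{30})\ge K/600>g$. We can therefore fix $\epsilon\in(0,\frac1{30})$
with $h(\epsilon)=g$. The resulting instance $\Sigma$ has optimal pair
$\{1,2\}$ and
\begin{align}
\Delta=g\ge K\epsilon/20.\label{eq:gap}
\end{align}

\textit{The alternatives.} Fix $k\ge3$ and $\eta\in(\epsilon,\frac1{30})$,
and obtain $\Sigma'$ by raising $s_k$ to $\frac3{10}+\eta$. By
Lemma~\ref{lem:exchange}, the unique optimal pair of $\Sigma'$ is $\{1,k\}$.
If $k\notin B$, then $\kappa_B=0$. Moreover, the conditional law of $X$ given
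$(Z,X_k)$ is the same in the two models. By data processing, every $\kappa_B$
is thus at most the KL-divergence between the two laws of $(Z,X_k)$. With
$a=\sqrt{3/10}$ and $b=\sqrt{3/10+\eta}$, the formula in \eqref{eq:kl} shows
that this divergence is $f(a)$, where
\[
f(x)=\frac{1-xb}{1-b^2}-1+\frac12\log\frac{1-b^2}{1-x^2}.
\]
We have $f(b)=f'(b)=0$, and $f''(x)=(1+x^2)/(1-x^2)^2\le3$ for $x^2\le1/3$.
Hence
\[
\kappa_B\le\frac32(b-a)^2=\frac{3\eta^2}{2(a+b)^2}
\le\frac{3\eta^2}{8a^2}=\frac54\eta^2.
\]

\textit{Summing over the arms.} Assume $\E_\Sigma[\tau]<\infty$, and let
$N_k$ count the rounds in which arm $k$ is observed. Lemma~\ref{lem:com},
followed by $\eta\downarrow\epsilon$, gives
$\E_\Sigma[N_k]\ge4L_\delta/(5\epsilon^2)$ for each $k\ge3$. Using
$\sum_kN_k\le q\tau$, $K-2\ge3K/4$ and \eqref{eq:gap}, we conclude that
\[
q\,\E_\Sigma[\tau]\ge\frac{3KL_\delta}{5\epsilon^2}
\ge\frac{3K^3L_\delta}{2000\,\Delta^2}
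\ge\frac{K^3L_\delta}{700\,\Delta^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:no}}
\label{sec:pf-no}
\begin{proof}
Take $\Sigma$ from \eqref{eq:diag}, with the same $\Sigma'$. Let $E$ be the
event that the algorithm outputs $[m]$ within $n$ rounds. Then
$\PP_\Sigma(E)\ge0.8$ and $\PP_{\Sigma'}(E)\le0.1$. Applying \eqref{eq:com}
at the stopping time $\min(\tau,n)$ and using \eqref{eq:diagkl}, we get
$ng^2\ge d(0.8,0.1)>1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ub}}
\label{sec:pf-ub}
\begin{proof}
Fix $A$, and let $\nu=n-m$ and $\gamma_j^2=\Var(X_j\mid X_A)$ for
$j\notin A$. Almost surely $P_A$ has rank $m$. Given $(Y_i)_{i\in A}$, the
vector $Y_j$ is a fixed element of their span plus $\N(0,\gamma_j^2I_n)$
noise. Hence $W_j=\|Y_j-P_AY_j\|^2/\gamma_j^2$ has the $\chi^2_\nu$
distribution, and
\[
\E\left[e^{\lambda(W_j-\nu)}\right]=e^{-\nu\lambda}(1-2\lambda)^{-\nu/2}
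\le e^{2\nu\lambda^2}\qquad\text{for }|\lambda|\le1/4.
\]
By \eqref{eq:mse}, $\nu\widetilde\psi_n(A)/\psi(A)$ is a convex combination
of the $W_j$. By convexity of the exponential, it obeys the same bound.
Chernoff's method with $\lambda=\pm u/4$, together with $\psi(A)\le K$, gives
\[
\PP\left(|\widetilde\psi_n(A)-\psi(A)|>Ku\right)\le2e^{-\nu u^2/8}
\qquad\text{for }0<u\le1.
\]
Take $u=2^{-r}$ and $n=n_r$. By a union bound, outside an event of
probability at most $\sum_{r\ge1}\delta/(2r^2)<\delta$, we have
$|\widetilde\psi_{n_r}(A)-\psi(A)|\le\alpha_r$ for all $A$ and $r$. In that
case $A^*$ is never discarded, and every other subset is discarded by the end
of the first phase $r$ with $4\alpha_r<\Delta$. This phase satisfies
$2^r\le8K/\Delta$, and substituting in $n_r$ proves the claim.
\end{proof}

\section{Conclusions}
\label{sec:concl}
The minimax lower bound of \cite{ghosh} follows from two diagonal matrices
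and one KL-divergence. A one-factor model shows that the bound also holds
with unit variances and gaps as large as a constant multiple of $K$, and
improves it to order $K^3/\Delta^2$ for pair observations. With full
observations, the factor $1/\Delta$ in the upper bound has to be replaced,
and $K^2/\Delta^2$ suffices. We have not proved an upper bound for pair
observations, so the tightness of Theorem~\ref{thm:factor} for $q=2$ is left
open.

\begin{thebibliography}{9}
\bibitem{ghosh}
A.~Ghosh, L.~A. Prashanth, D.~Sen, and A.~Gopalan, ``Minimum mean-squared
error estimation with bandit feedback,'' arXiv:2203.16810.

\bibitem{boda}
V.~P. Boda and L.~A. Prashanth, ``Correlated bandits or: How to minimize
mean-squared error online,'' in \emph{International Conference on Machine
Learning}, 2019, arXiv:1902.02953.

\bibitem{liu}
C.-Y. Liu and S.~Bubeck, ``Most correlated arms identification,'' in
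\emph{Conference on Learning Theory}, 2014, arXiv:1404.5903.

\bibitem{bechhofer}
R.~E. Bechhofer and M.~Sobel, ``A single-sample multiple decision procedure
for ranking variances of normal populations,'' \emph{Annals of Mathematical
Statistics}, vol.~25, no.~2, pp. 273--289, 1954.

\bibitem{wald}
A.~Wald, ``Sequential tests of statistical hypotheses,'' \emph{Annals of
Mathematical Statistics}, vol.~16, no.~2, pp. 117--186, 1945.

\bibitem{kaufmann}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier, ``On the complexity of best-arm
identification in multi-armed bandit models,'' \emph{Journal of Machine
Learning Research}, vol.~17, no.~1, pp. 1--42, 2016.

\bibitem{mannor}
S.~Mannor and J.~N. Tsitsiklis, ``The sample complexity of exploration in the
multi-armed bandit problem,'' \emph{Journal of Machine Learning Research},
vol.~5, pp. 623--648, 2004.

\bibitem{evendar}
E.~Even-Dar, S.~Mannor, and Y.~Mansour, ``PAC bounds for multi-armed bandit
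and Markov decision processes,'' in \emph{Conference on Computational
Learning Theory}, 2002, pp. 255--270.
\end{thebibliography}

\end{document}
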